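\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\tilde p}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\hpsi}{\widehat\psi}

\title[Default Swap Games: A Short Proof]{A Short Proof of the Equilibrium Theorems for Default Swap Games Driven by Spectrally Negative L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

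\begin{document}

\begin{abstract}
Egami, Leung and Yamazaki solved the perpetual step-down default swap game driven by a spectrally negative L\'evy process. Under their non-degeneracy conditions on the contract, two threshold strategies form a saddle point. The exception is when the seller's threshold is zero and there is a Gaussian component; a limiting form of the saddle inequalities then holds. We give a short proof of these results, with the same thresholds and value function. The seller's threshold is found from a monotone function of one variable, and the buyer's strategy is verified by comparing the candidate value with translates of a harmonic function. The proof uses neither smooth fit, the infinitesimal generator nor It\^o's formula. It also removes the assumptions that the L\'evy measure has no atoms and that the scale function is twice differentiable.
\end{abstract}

\maketitle

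{\small
\noindent\textbf{Keywords:} optimal stopping games; Nash equilibrium; L\'evy processes; scale function; credit default swaps\\
\noindent\textbf{Mathematics Subject Classification (2020):} 91A15, 60G40, 60G51, 91G40}

\section{Introduction}

A credit default swap (CDS) exchanges a stream of premium payments for protection against the default of a reference entity. Egami, Leung and Yamazaki \cite{ELY} studied a perpetual contract whose premium and notional amount can be reset once before default, by either party, for a fee. Default occurs when a spectrally negative L\'evy process $X$ first falls to zero or below. The result is a zero-sum stopping game, which extends the one-player problem of \cite{LY}.

The main result of \cite{ELY}, Theorems 3.1 and 3.2 there, concerns the step-down game. The seller exercises when $X$ falls to a level $A^*$ or below, the buyer exercises when $X$ rises to a level $B^*$, and these strategies form a saddle point. If $A^*=0$ and $X$ has a Gaussian component, the seller's strategy must be replaced by a limit of admissible ones.

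The proof in \cite{ELY} selects $(A^*,B^*)$ by continuous and smooth fit, in four cases. It bounds the candidate value by differentiating with respect to each threshold, and determines the sign of the generator in three regions. It then applies the Meyer--It\^o formula to continuous approximations of the candidate, which jumps at the default barrier. It assumes that the L\'evy measure has no atoms and, for paths of unbounded variation, that the scale function is twice differentiable. The survey \cite{Y} follows the same route, and we know of no other proof.

This paper proves the same theorems without these steps and without the two regularity assumptions. We keep the conditions of \cite{ELY} on the contract (Assumption \ref{ass}). The argument rests on three observations.
\begin{enumerate}
\item The seller's threshold is the first point at which an explicit continuous, nonincreasing function is nonpositive. It determines a function $H$ that is $r$-harmonic above $A^*$, where $r$ is the interest rate. Up to a term that does not depend on the strategies, the candidate value is the running minimum $J$ of $H$.
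\item At every stopping time, the payment due on a jump to default can be replaced by a monotone running reward. This leads to one identity for $H$, which gives the seller's inequality and, below $B^*$, the buyer's.
\item At each point above $B^*$, a translate of $H$ touches $J$ from above. As a result, the largest violation $D$ of the supermartingale inequality satisfies $D\le\theta D$ for some $\theta<1$, and so it vanishes.
\end{enumerate}

Several ingredients come from \cite{ELY}, and we reprove what we need. They are the functions $\Psi$, $\hPsi$, $\hpsi$ and $J$, the use of the compensation formula, and the monotonicity of $\hpsi$ and $J$ obtained from log-concavity of the scale function. Choosing a harmonic majorant by maximizing a ratio is an idea of Beibel and Lerche \cite{BL}; see also \cite{CI}, and \cite{EK} for a potential-theoretic treatment of one-player problems with negative jumps. Comparison with translates is the idea behind the sliding method \cite{BN}. A related comparison above a barrier, made with the generator, appears in \cite{Loeffen}.

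Other games have been solved without variational inequalities. Baurdoux and Kyprianou \cite{BK} treat the Shepp--Shiryaev game by fluctuation theory and martingale arguments. Aspirot, Mordecki and Sosa \cite{AMS} give a verification theorem for continuous payoffs in terms of averaging functions. Mordecki and Oli\'u \cite{MO} obtain threshold saddle points for games with constant stopping payoffs and a monotone running reward, by combining spatial homogeneity with the existence theorem of Ekstr\"om and Peskir \cite{EP}. We use no general existence or verification theorem for games. The facts that we quote from fluctuation theory are listed in Section \ref{sec:scale}.

Section \ref{sec:game} describes the game and reduces it to one with constant payoffs. Section \ref{sec:solution} states the main results, constructs the thresholds and verifies the equilibrium. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

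\section{Game Formulation}\label{sec:game}

Let $X$ be a spectrally negative L\'evy process, with its usual augmented filtration and with law $\p^x$ when $X_0=x$. As is customary, this means that $X$ has no positive jumps and that its paths are not monotone. Fix an interest rate $r>0$. The default time and its Laplace transform are
\[
\sigma_0:=\inf\{t\ge0:X_t\le0\},\qquad \zeta(x):=\E^x[e^{-r\sigma_0}].
\]
We set $\inf\emptyset=\infty$. For a stopping time $T$, any expression multiplied by $e^{-rT}$ is zero on $\{T=\infty\}$, and statements about $X_T$ refer to $\{T<\infty\}$.

The seller and the buyer choose $\sigma$ and $\tau$, respectively, from the set $\cS$ of stopping times not exceeding $\sigma_0$. If $T:=\sigma\wedge\tau$ precedes default, the premium rate and notional amount change at $T$ from $(p,\alpha)$ to $(\hat p,\hat\alpha)$. Exercising costs the seller $\gamma_s$ and the buyer $\gamma_b$. The buyer maximizes, and the seller minimizes,
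\begin{multline*}
V(x;\sigma,\tau):=\E^x\Big[-\int_0^Te^{-rt}p\,\dd t-\int_T^{\sigma_0}e^{-rt}\hat p\,\dd t
+e^{-r\sigma_0}\big(\hat\alpha1_{\{T<\sigma_0\}}+\alpha1_{\{T=\sigma_0\}}\big)\\
+e^{-rT}1_{\{T<\sigma_0\}}\big(\gamma_s1_{\{\sigma\le\tau\}}-\gamma_b1_{\{\tau\le\sigma\}}\big)\Big],\qquad x>0.
\end{multline*}
Write $\tp:=p-\hat p$ and $\ta:=\alpha-\hat\alpha$. The following standing assumption of \cite{ELY} is in force throughout.

\begin{assumption}\label{ass}
The contract satisfies $\tp>0$, $\ta>\gamma_s\ge0$, $\gamma_b\ge0$ and $\gamma_b+\gamma_s>0$.
\end{assumption}

\subsection{Decomposition and Symmetry}
Define the constants
\[
K_b:=\frac{\tp}{r}-\gamma_b,\qquad K_s:=\frac{\tp}{r}+\gamma_s,\qquad K_d:=\frac{\tp}{r}+\ta,
\]
so that $K_d>K_s>\max(K_b,0)$. Let
\[
R=R(\sigma,\tau):=\begin{cases}
K_b,&\tau<\sigma,\\
K_s,&\sigma<\tau,\\
K_b+\gamma_s,&\sigma=\tau<\sigma_0,\\
K_d,&\sigma=\tau=\sigma_0,
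\end{cases}
\qquad
v(x;\sigma,\tau):=\E^x\big[e^{-rT}\big(R-K_d\zeta(X_T)\big)\big].
\]
This is the function $v$ of \cite{ELY}. There $R-K_d\zeta(X_T)$ is written as $h(X_T)$, $g(X_T)$ or $f(X_T)$ according as $\tau<\sigma$, $\tau>\sigma$ or $\tau=\sigma$.

\begin{proposition}[decomposition]\label{prop:dec}
Let $C(x;p,\alpha):=(p/r+\alpha)\zeta(x)-p/r$ be the value of a plain perpetual CDS. For $x>0$ and $\sigma,\tau\in\cS$,
\[
v(x;\sigma,\tau)=\E^x[e^{-rT}R]-K_d\zeta(x)=V(x;\sigma,\tau)-C(x;p,\alpha).
\]
\end{proposition}

Thus $V$, $v$ and $\E^x[e^{-rT}R]$ have the same saddle points. Changing the signs of $\tp$ and $\ta$, and exchanging the players together with their fees, turns $R$ into $-R$. So, as in \cite{ELY}, the results carry over to the corresponding step-up game.

\subsection{Threshold Strategies}
For $A\in[0,\infty)$ and $B\in[0,\infty]$, let
\[
\sigma_A:=\inf\{t\ge0:X_t\le A\},\qquad \tau_B:=\inf\{t\ge0:X_t\notin(0,B)\}.
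\]
Both belong to $\cS$. Note that $\tau_0=0$ and $\tau_\infty=\sigma_0$. Following \cite{ELY}, we also put
\begin{equation}\label{eq:0+}
v(x;\sigma_{0+},\tau):=v(x;\sigma_0,\tau)-(\ta-\gamma_s)\,\E^x\big[e^{-r\tau}1_{\{X_\tau=0\}}\big],\qquad\tau\in\cS.
\end{equation}
This would be the payoff if the seller could exercise just before $X$ reaches zero continuously. The symbol $\sigma_{0+}$ does not denote an element of $\cS$.

\section{Solution of the Spectrally Negative L\'evy Model}\label{sec:solution}

Write the Laplace exponent of $X$ as
\[
\phi(s):=\log\E^0[e^{sX_1}]=cs+\frac12\nu^2s^2+\int_{(0,\infty)}\big(e^{-su}-1+su1_{\{u<1\}}\big)\Pi(\dd u),\qquad s\ge0,
\]
where $c\in\R$, $\nu\ge0$ and $\int(1\wedge u^2)\Pi(\dd u)<\infty$. The measure $\Pi$ may have atoms.

\subsection{Main Results}
The thresholds $A^*$, $B^*$ and the function $J$ are defined explicitly in \eqref{eq:A}--\eqref{eq:BJ} below. They do not depend on the starting point.

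\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, suppose that $A^*>0$ or $\nu=0$. Then $(\sigma_{A^*},\tau_{B^*})$ is a saddle point: for all $x>0$ and $\sigma,\tau\in\cS$,
\[
v(x;\sigma_{A^*},\tau)\le v(x;\sigma_{A^*},\tau_{B^*})=J(x)-K_d\zeta(x)\le v(x;\sigma,\tau_{B^*}).
\]
\end{theorem}

\begin{theorem}\label{thm:zero}
Under Assumption \ref{ass}, suppose that $A^*=0$ and $\nu>0$. Then for all $x>0$ and $\sigma,\tau\in\cS$,
\[
v(x;\sigma_{0+},\tau)\le v(x;\sigma_{0+},\tau_{B^*})=J(x)-K_d\zeta(x)\le v(x;\sigma,\tau_{B^*}).
\]
\end{theorem}

Together these are Theorems 3.1 and 3.2 of \cite{ELY}, without Assumptions 3.1 and 3.2 of that paper. We proceed in three steps.
\begin{enumerate}
\item Section \ref{sec:scale} introduces the running reward and the functions built from it.
\item Section \ref{sec:exist} constructs $(A^*,B^*)$ and shows that it is the pair of \cite{ELY}.
\item Section \ref{sec:verify} gives the two saddle inequalities.
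\end{enumerate}

\subsection{Expressing the Payoffs Using the Scale Function}\label{sec:scale}
Let $\Phi>0$ be the positive root of $\phi=r$. The scale function $W=W^{(r)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is nonnegative, continuous and strictly increasing, with Laplace transform $1/(\phi(s)-r)$ for $s>\Phi$. Put
\[
T_a^-:=\inf\{t\ge0:X_t<a\},\qquad T_a^+:=\inf\{t\ge0:X_t>a\}.
\]
We quote three standard facts; see \cite[Theorems 3.12 and 8.1, Lemma 8.6, Corollary 8.8]{K} and \cite[Section 2.1]{KKR}.
\begin{enumerate}
\item[(F1)] For $N>0$, $x\le N$ and $y\ge0$,
\[
\E^x\big[e^{-rT_N^+}1_{\{T_N^+<T_0^-\}}\big]=\frac{W(x)}{W(N)},\qquad \E^0\big[e^{-rT_y^+}\big]=e^{-\Phi y}.
\]
\item[(F2)] For $x\ge a$ and Borel $F\ge0$,
\[
\E^x\int_0^{T_a^-}e^{-rt}F(X_t)\,\dd t=\int_a^\infty\big[e^{-\Phi(y-a)}W(x-a)-W(x-y)\big]F(y)\,\dd y.
\]
\item[(F3)] If $\nu>0$, then $W(0)=0$. If $\nu=0$, then $\p^x(X_{T_0^-}=0)=0$ for $x>0$.
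\end{enumerate}

Fix $y\ge0$. By (F1), the ratio $W(z-y)/W(z)$ equals $\E^0[e^{-rT_y^+}1_{\{T_y^+<T_{y-z}^-\}}]$ for $z\ge y$, and it vanishes for $z<y$. Hence
\begin{equation}\label{eq:ratio}
z\mapsto\frac{W(z-y)}{W(z)}\quad\text{is nondecreasing on $(0,\infty)$ and at most }e^{-\Phi y}.
\end{equation}
It follows that $W(\infty)=\infty$ and that $W$ is log-concave on $(0,\infty)$. In particular, $W$ is locally absolutely continuous there and $W'/W$ is nonincreasing, where $W'$ denotes the right derivative.

Define
\[
G(x):=K_d1_{\{x<0\}}+K_s1_{\{x\ge0\}},\qquad k(y):=(K_d-K_s)\Pi(y,\infty)-rK_s,\quad y\ge0.
\]
The function $k$ is the seller's cost per unit time of postponing exercise. It is nonincreasing and right-continuous, and $k(\infty)=-rK_s<0$.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item For $x\ge0$ and every stopping time $T\le T_0^-$,
\[
\E^x[e^{-rT}G(X_T)]=K_s+\E^x\int_0^Te^{-rt}k(X_t)\,\dd t,
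\]
and the last term converges absolutely.
\item Let $A\ge0$ and $x>0$. If $A>0$ or $\nu=0$, then $\p^x(X_{\sigma_A}=0)=0$.
\end{enumerate}
\end{lemma}

Let $I:=[0,\infty)$ if $k$ is integrable near zero, that is, if $\int_0^1u\,\Pi(\dd u)<\infty$. Otherwise let $I:=(0,\infty)$. For $A\in I$ and $x>A$, define
\begin{align*}
\Psi(A,x)&:=K_b-K_s+\int_A^xW(x-y)k(y)\,\dd y,\qquad \hPsi(A,x):=\frac{\Psi(A,x)}{W(x-A)},\\
\hpsi(A,x)&:=-rK_s+(K_d-K_s)\int_{(A,\infty)}\Big(1-\frac{W(x-u)}{W(x-A)}\Big)\Pi(\dd u).
\end{align*}
These are the functions with the same names in \cite{ELY}, because the function $\kappa(x;A)$ used there equals $\int_A^xW(x-y)\Pi(y,\infty)\,\dd y$ by Tonelli's theorem. We also need
\[
U_A(x):=\E^x\big[e^{-rT_A^-}G(X_{T_A^-})\big],\qquad
\ell(A):=\int_0^\infty e^{-\Phi y}k(A+y)\,\dd y,\qquad
m(A):=\sup_{x>A}\hPsi(A,x).
\]
Note that $U_A>0$, since the paths of $X$ are not monotone, and that $U_A(x)\to0$ as $x\to\infty$.

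\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item For $A\in I$ and $x>A$,
\begin{equation}\label{eq:PsiU}
\hPsi(A,x)=\ell(A)+\frac{K_b-U_A(x)}{W(x-A)}.
\end{equation}
Hence $\hPsi(A,\infty):=\lim_{x\to\infty}\hPsi(A,x)=\ell(A)$. Moreover, $m=\ell$ if $K_b\le0$, and $m>\ell$ if $K_b>0$.
\item For $A\in I$, the function $\hpsi(A,\cdot)$ is finite and nonincreasing, and
\[
\Psi(A,x)=K_b-K_s+\int_A^xW(z-A)\hpsi(A,z)\,\dd z,\qquad x>A.
\]
\item The functions $\ell$ and $m$ are finite, continuous and nonincreasing on $I$.
\end{enumerate}
\end{lemma}

\subsection{Existence and Identification of $(A^*,B^*)$}\label{sec:exist}
If $k(A)\le0$, as happens for large $A$, then $\Psi(A,\cdot)<0$ and so $m(A)\le0$. If $0\notin I$, then $m(A)\ge\ell(A)\to\infty$ as $A\downarrow0$. By the continuity of $m$ we may therefore define
\begin{equation}\label{eq:A}
A^*:=\min\{A\in I:m(A)\le0\},\qquad m^*:=m(A^*).
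\end{equation}
We then set
\begin{gather}
H(x):=G(x)+m^*W(x)-\int_{A^*}^\infty W(x-y)k(y)\,\dd y,\qquad x\in\R,\label{eq:H}\\
B^*:=\inf\{x\ge A^*:H(x)=K_b\},\qquad J(x):=H(x\wedge B^*).\label{eq:BJ}
\end{gather}
The functions $H$ and $J$ are continuous on $[0,\infty)$. By the choice of $A^*$,
\begin{equation}\label{eq:compl}
m^*\le0,\qquad m^*=0\ \text{ if }A^*>0,\qquad k>0\ \text{ on }[0,A^*).
\end{equation}
In particular, $m^*W(x)=m^*W(x-A^*)$. Thus $H=G$ on $(-\infty,A^*)$, and $H(A^*)=K_s+m^*W(0)\le K_s$. For $x>A^*$, the definition of $\hPsi$ and \eqref{eq:PsiU} give
\begin{equation}\label{eq:Hforms}
H(x)=K_b+\big(m^*-\hPsi(A^*,x)\big)W(x-A^*)=U_{A^*}(x)+\big(m^*-\ell(A^*)\big)W(x-A^*).
\end{equation}
Consequently $H\ge\max(K_b,0)$ on $\R$. The shape of $H$ is governed by
\[
\Lambda(x):=m^*\frac{W'(x-A^*)}{W(x-A^*)}-\hpsi(A^*,x),\qquad x>A^*.
\]

\begin{lemma}\label{lem:shape}
\begin{enumerate}
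\item We have $B^*=\inf\{x>A^*:\Lambda(x)\ge0\}$. This level is finite if and only if $K_b>0$, and in that case $W(B^*-A^*)>0$.
\item The function $J$ is nonincreasing, $\max(K_b,0)\le J\le G$, and
\begin{equation}\label{eq:translate}
J(y)\le H(y-z),\qquad y\in\R,\ z\ge0.
\end{equation}
\end{enumerate}
\end{lemma}

This is all that the proof of Theorems \ref{thm:main} and \ref{thm:zero} needs from the construction. The rest of this subsection matches our thresholds with those of \cite{ELY}, which are described through
\begin{gather*}
\underline b(A):=\inf\{x>A:\Psi(A,x)\ge0\},\qquad \overline b(A):=\inf\{x>A:\hpsi(A,x)\le0\},\\
b(A):=\inf\big\{x>A:\hpsi(A,x)W(x-A)\le\hPsi(A,x)W'(x-A)\big\}.
\end{gather*}

\begin{theorem}\label{thm:ident}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item $B^*=b(A^*)\le\underline b(A^*)$, and $\hPsi(A^*,x)\to m^*$ as $x\to B^*$.
\item $A^*=0$ if and only if $\int_0^1u\,\Pi(\dd u)<\infty$ and $\underline b(0)\ge\overline b(0)$.
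\item If $A^*>0$, then $(A^*,B^*)$ solves
\begin{equation}\label{eq:fit}
0<A<B\le\infty,\qquad B=\underline b(A)=\overline b(A),\qquad\hPsi(A,B)=0.
\end{equation}
Conversely, any solution of \eqref{eq:fit} equals $(A^*,B^*)$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:fit} describes cases 1 and 2 of \cite{ELY}; its last equation is automatic when $B<\infty$. The pair $(0,b(0))$ gives cases 3 and 4. By part (1), $H$ coincides on $(A^*,B^*)$ with the function $\Upsilon$ of \cite{ELY}, so the formulas for the value agree as well. The classification in \cite[Theorem 3.3]{ELY} takes the following form.

\begin{corollary}\label{cor:class}
Let $\underline A:=\min\{A\in I:\ell(A)\le0\}$ and $\overline A:=\inf\{A>0:k(A)\le0\}$.
\begin{enumerate}
\item If $\underline A>0$ and $\underline b(\underline A)=\infty$, then $(A^*,B^*)=(\underline A,\infty)$.
\item If $\overline A=0$, or if $\underline A=0$ and $\underline b(0)\ge\overline b(0)$, then $(A^*,B^*)=(0,b(0))$.
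\item In all other cases, $\underline A<A^*<\overline A$ and $B^*<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
Case 3 of \cite{ELY} is stated with $B^*>0$, but $b(0)=0$ can occur, and our theorems allow it. Suppose that $\nu=0$ and $(K_d-K_b)\Pi(0,\infty)\le rK_b$. The proof of Lemma \ref{lem:comp}, with $K_b$ in place of $K_s$, gives $\E^x[e^{-r\tau}R(\sigma_0,\tau)]\le K_b$ for all $\tau\in\cS$. By Theorem \ref{thm:main}, $J=K_b$ on $(0,\infty)$. So $B^*=0$, and the buyer exercises at once.
\end{remark}

\subsection{Verification of Equilibrium}\label{sec:verify}
The following identity takes the place of It\^o's formula.

\begin{lemma}\label{lem:identity}
For $0\le x<N$ and every stopping time $T\le T_0^-\wedge T_N^+$,
\[
\E^x[e^{-rT}H(X_T)]=H(x)+\E^x\int_0^Te^{-rt}k(X_t)1_{\{X_t<A^*\}}\,\dd t.
\]
\end{lemma}

The integrand is nonnegative by \eqref{eq:compl}, and it vanishes before $T_{A^*}^-$. The first fact gives part (1) of the next lemma. The second, applied to the translates in \eqref{eq:translate}, gives part (2).

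\begin{lemma}\label{lem:mart}
Let $x>0$ and let $T$ be a stopping time.
\begin{enumerate}
\item If $T\le\tau_{B^*}$, then $\E^x[e^{-rT}J(X_T)]\ge J(x)$.
\item If $T\le T_{A^*}^-$, then $\E^x[e^{-rT}J(X_T)]\le J(x)$.
\end{enumerate}
\end{lemma}

Theorems \ref{thm:main} and \ref{thm:zero} now follow together, by comparing $R$ with $J(X_T)$ through the bounds $K_b\le J\le G$.

\section{Conclusions}\label{sec:conclusion}
Under Assumption \ref{ass}, the equilibrium theorems of \cite{ELY} follow from the exit, resolvent and creeping facts (F1)--(F3), with no regularity conditions on the L\'evy measure or the scale function. The construction also shows that the buyer's threshold is finite exactly when $\tp>r\gamma_b$.

The absence of positive jumps is used to construct $H$ and to establish its properties. The translation step itself relies on stationary independent increments. We leave open whether a suitable $H$ can be constructed as directly when $X$ jumps in both directions.

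\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Since $T\le\sigma_0$, the strong Markov property gives $\E^x[e^{-rT}\zeta(X_T)]=\zeta(x)$. This proves the first equality. Substituting $p=\hat p+\tp$ and $\alpha=\hat\alpha+\ta$ in the definition of $V$ gives
\[
V(x;\sigma,\tau)=C(x;\hat p,\hat\alpha)-\tp/r+\E^x[e^{-rT}R].
\]
The second equality follows because $C(x;\hat p,\hat\alpha)-\tp/r=C(x;p,\alpha)-K_d\zeta(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
(1) Since $X\ge0$ before $T$, we have $X_T<0$ exactly when $X$ jumps down by more than $X_{t-}$ at some time $t\le T$, and then $t=T$. The compensation formula \cite[Theorem 4.4]{K} gives
\[
\E^x\big[e^{-rT}1_{\{X_T<0\}}\big]=\E^x\int_0^Te^{-rt}\Pi(X_t,\infty)\,\dd t.
\]
In particular, the right-hand side is finite. Multiply by $K_d-K_s$, and add the identity $K_s\E^x[e^{-rT}]=K_s-rK_s\E^x\int_0^Te^{-rt}\dd t$.

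(2) Let $A>0$. We may assume that $x>A$. The event $\{X_{\sigma_A}=0\}$ requires a downward jump of size exactly $X_{t-}$ at a time $t\le T_A^-$. The expected discounted number of such jumps is $\E^x\int_0^{T_A^-}e^{-rt}\Pi(\{X_t\})\,\dd t$. This vanishes by (F2), since $\Pi$ has at most countably many atoms.

Now let $A=0$ and $\nu=0$. We have $T_\varepsilon^-\le\sigma_0\le T_0^-$ for $\varepsilon>0$. By (F2) with $F=1$, $\E^x[e^{-rT_\varepsilon^-}]\to\E^x[e^{-rT_0^-}]$ as $\varepsilon\downarrow0$. Hence $\sigma_0=T_0^-$ a.s., and (F3) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
(1) By Lemma \ref{lem:comp}(1) and (F2),
\[
U_A(x)=K_s+\ell(A)W(x-A)-\int_A^xW(x-y)k(y)\,\dd y,
\]
which is \eqref{eq:PsiU}. The other claims follow from $U_A>0$, $U_A(\infty)=0$ and $W(\infty)=\infty$.

(2) Monotonicity follows from \eqref{eq:ratio}. For $A<u\le\infty$, a change of variables gives
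\[
\int_A^xW(x-y)1_{\{y<u\}}\,\dd y=\int_A^x\big[W(z-A)-W(z-u)\big]\dd z.
\]
Integrate over $u\in(A,\infty)$ against $(K_d-K_s)\Pi(\dd u)$, and subtract $rK_s$ times the case $u=\infty$. By Tonelli's theorem this is the stated formula. Since $\Psi$ is finite, $\hpsi(A,\cdot)$ is finite almost everywhere, and hence everywhere by monotonicity.

(3) The function $\ell$ is nonincreasing because $k$ is. It is finite and continuous on $I$ because $\ell(A)=e^{\Phi A}\int_A^\infty e^{-\Phi y}k(y)\,\dd y$. For $z>0$,
\[
\hPsi(A,A+z)=\frac{K_b-K_s}{W(z)}+\int_0^z\frac{W(z-y)}{W(z)}\,k(A+y)\,\dd y.
\]
By \eqref{eq:ratio}, this is at most $\int_0^\infty e^{-\Phi y}|k(A+y)|\,\dd y$, so $m$ is finite. For $A<A'$ in $I$, the same bound on the ratio and the monotonicity of $k$ give
\[
0\le\hPsi(A,A+z)-\hPsi(A',A'+z)\le\ell(A)-\ell(A').
\]
Taking suprema over $z$, we obtain $0\le m(A)-m(A')\le\ell(A)-\ell(A')$.
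\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
(1) By \eqref{eq:Hforms} and Lemma \ref{lem:psi}(2), $H$ is locally absolutely continuous on $(A^*,\infty)$, with $H'(x)=W(x-A^*)\Lambda(x)$ almost everywhere. The function $\Lambda$ is nondecreasing, because $m^*\le0$ and both $W'/W$ and $\hpsi(A^*,\cdot)$ are nonincreasing. Let $B:=\inf\{x>A^*:\Lambda(x)\ge0\}$. Then $H$ is strictly decreasing on $[A^*,B)$ and nondecreasing on $[B,\infty)$.

If $K_b\le0$, then $m^*=\ell(A^*)$, and so $H=U_{A^*}$ on $(A^*,\infty)$. This function is positive and tends to zero, which forces $B=\infty$. Thus $H>0\ge K_b$ on $[A^*,\infty)$, and $B^*=\infty$ too.

If $K_b>0$, then $m^*>\hPsi(A^*,\infty)$, so a maximizing sequence $(x_n)$ for $\hPsi(A^*,\cdot)$ is bounded. By \eqref{eq:Hforms}, $H(x_n)\to K_b$. Hence $H$ attains its lower bound $K_b$ on $[A^*,\infty)$. Both $B$ and $B^*$ are its first minimizer there, so $B=B^*<\infty$. Finally, $W(B^*-A^*)>0$ is clear if $B^*>A^*$. If $B^*=A^*$, it follows from $K_s+m^*W(0)=H(A^*)=K_b<K_s$.

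(2) We have $H=G$ on $(-\infty,A^*)$ and $H(A^*)\le K_s$, and $H$ decreases on $[A^*,B^*)$. So $J$ is nonincreasing and $J\le G$. The bound $H\ge\max(K_b,0)$ gives both $J\ge\max(K_b,0)$ and $J\le H$. Therefore $J(y)\le J(y-z)\le H(y-z)$ for $z\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
(1) If $B^*<\infty$, the limit follows from \eqref{eq:Hforms}, since $H(B^*)=K_b$ and $W(B^*-A^*)>0$. If $B^*=\infty$, it follows from $m^*=\ell(A^*)$.

On $(A^*,B^*)$ we have $\hPsi(A^*,\cdot)<m^*\le0$, so $B^*\le\underline b(A^*)$. The function $\hPsi(A^*,\cdot)$ is locally absolutely continuous, with almost everywhere derivative
\[
\hpsi(A^*,x)-\hPsi(A^*,x)\frac{W'(x-A^*)}{W(x-A^*)}.
\]
This expression is at least $-\Lambda(x)$, which is positive on $(A^*,B^*)$. So $b(A^*)\ge B^*$. It cannot remain positive on a right neighborhood of $B^*$, for then $\hPsi(A^*,\cdot)$ would exceed its supremum $m^*$. Hence $b(A^*)=B^*$.

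(2) Let $A\in I$. By Lemma \ref{lem:psi}(2), $\Psi(A,\cdot)$ starts from $K_b-K_s<0$, increases strictly up to $\overline b(A)$, and is nonincreasing afterwards. Therefore
\begin{equation}\label{eq:equiv}
m(A)\le0\iff\Psi(A,\cdot)\le0\iff\underline b(A)\ge\overline b(A).
\end{equation}
The claim is the case $A=0$.

(3) If $A^*>0$, then $m^*=0$. Thus $H(A^*)=K_s>K_b$, and on $(A^*,\infty)$ we have $H-K_b=-\Psi(A^*,\cdot)$ and $\Lambda=-\hpsi(A^*,\cdot)$. Now \eqref{eq:fit} follows from \eqref{eq:BJ}, Lemma \ref{lem:shape}(1) and part (1).

Conversely, let $(A,B)$ solve \eqref{eq:fit}. Then $m(A)\le0$ by \eqref{eq:equiv}. According as $B<\infty$ or $B=\infty$, the equation $\hPsi(A,B)=0$ reads
\[
\int_A^BW(B-y)k(y)\,\dd y=K_s-K_b>0\qquad\text{or}\qquad\int_A^\infty e^{-\Phi y}k(y)\,\dd y=0.
\]
Either equation forces $k(A)>0$, since $k$ is nonincreasing and eventually negative. Replacing $A$ by a smaller $A'\in I$ then strictly increases the integral, so $m(A')\ge\hPsi(A',B)>0$. Hence $A=A^*$ and $B=\underline b(A^*)=B^*$.
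\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
If $\underline A>0$, then $\ell(\underline A)=0$, and $\Psi(\underline A,\cdot)=K_b-U_{\underline A}$ by \eqref{eq:PsiU}. So $\underline b(\underline A)=\infty$ if and only if $K_b\le0$. In that case $m=\ell$ and $B^*=\infty$, which proves (1).

If $\overline A=0$, then $k\le0$, so $0\in I$ and $m(0)\le0$. Together with Theorem \ref{thm:ident}(1) and (2), this proves (2).

In the remaining cases, either $\underline A>0$ and $K_b>0$, or $\underline A=0$ and $\underline b(0)<\overline b(0)$. By Lemma \ref{lem:psi}(1) or by \eqref{eq:equiv}, respectively, $m(\underline A)>0\ge\ell(\underline A)$. Hence $A^*>\underline A$ and $K_b>0$, so $B^*<\infty$. The preceding proof showed that $k(A^*)>0$, and the right-continuity of $k$ gives $A^*<\overline A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let
\[
Q(x):=\E^x\int_0^{T_0^-}e^{-rt}k(X_t)1_{\{X_t\ge A^*\}}\,\dd t,\qquad x\in\R.
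\]
This converges absolutely by Lemma \ref{lem:comp}(1), and it vanishes for $x<0$. By (F2) and \eqref{eq:H},
\[
H=G+Q+\beta W\quad\text{on }\R,\qquad\text{where }\beta:=m^*-e^{-\Phi A^*}\ell(A^*).
\]
Applying the strong Markov property at $T$ to the definition of $Q$ and to (F1) gives
\[
\E^x[e^{-rT}Q(X_T)]=Q(x)-\E^x\int_0^Te^{-rt}k(X_t)1_{\{X_t\ge A^*\}}\,\dd t,\qquad\E^x[e^{-rT}W(X_T)]=W(x).
\]
Add the first identity, and $\beta$ times the second, to Lemma \ref{lem:comp}(1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
(1) If $x\ge B^*$, then $T=0$. If $x<B^*$, then $X\le B^*$ on $[0,T]$ because there are no positive jumps, and so $H(X)=J(X)$ there. Apply Lemma \ref{lem:identity} to $T\wedge T_N^+$ and drop the integral, which is nonnegative by \eqref{eq:compl}. Then let $N\to\infty$, using the boundedness of $J$.

(2) Write $S:=T_{A^*}^-$ and $P_tF(y):=\E^y[e^{-r(t\wedge S)}F(X_{t\wedge S})]$. For $y\ge A^*$, apply Lemma \ref{lem:identity} to $t\wedge S\wedge T_N^+$. The integral vanishes and $H\ge0$, so Fatou's lemma as $N\to\infty$ gives
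\begin{equation}\label{eq:PH}
P_tH(y)\le H(y),\qquad t\ge0.
\end{equation}
This also holds for $y<A^*$, where $S=0$. Since $J$ is bounded and $P_0J=J$,
\[
D:=\sup_{t\ge0,\ y\in\R}\big(P_tJ(y)-J(y)\big)\in[0,\infty).
\]
We claim that $D=0$. For $y\le B^*$ we have $P_tJ(y)\le P_tH(y)\le H(y)=J(y)$. This proves the claim if $B^*=\infty$.

Suppose that $B^*<\infty$, and let $y=B^*+z$ with $z>0$. Put $\rho:=T_{A^*+z}^-\le S$. The pair $(X-z,\rho)$ under $\p^y$ has the law of $(X,S)$ under $\p^{B^*}$. In particular, $\E^y[e^{-r\rho}]$ equals
\[
\theta:=\E^{B^*}[e^{-rS}],
\]
which does not depend on $y$. Moreover $\theta<1$, because $W(B^*-A^*)>0$ and (F1) imply $\p^{B^*}(S>0)>0$.

On $\{\rho\le t\}$, the strong Markov property gives
\[
\E^y\big[e^{-r(t\wedge S)}J(X_{t\wedge S})\,\big|\,\mathcal F_\rho\big]=e^{-r\rho}P_{t-\rho}J(X_\rho)\le e^{-r\rho}\big(J(X_\rho)+D\big).
\]
On $\{\rho>t\}$ we have $t\wedge S=t\wedge\rho$. Using \eqref{eq:translate} and then \eqref{eq:PH}, we obtain
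\begin{align*}
P_tJ(y)&\le\E^y\big[e^{-r(t\wedge\rho)}J(X_{t\wedge\rho})\big]+\theta D
\le\E^y\big[e^{-r(t\wedge\rho)}H(X_{t\wedge\rho}-z)\big]+\theta D\\
&=P_tH(B^*)+\theta D\le H(B^*)+\theta D=J(y)+\theta D.
\end{align*}
Taking the supremum over $t$ and all $y\in\R$ gives $D\le\theta D$, so $D=0$.

By the Markov property, $e^{-r(t\wedge S)}J(X_{t\wedge S})$ is therefore a bounded supermartingale. It is right-continuous, since $J$ is continuous on $[0,\infty)$ and $X\ge0$ before $S$. Optional sampling at $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:zero}]
For $\sigma,\tau\in\cS$ and $T=\sigma\wedge\tau$, define
\[
\bar R:=R-(K_d-K_s)1_{\{X_T=0\}},\qquad\bar v(x;\sigma,\tau):=\E^x[e^{-rT}\bar R]-K_d\zeta(x).
\]
By Proposition \ref{prop:dec}, $\bar v\le v$. Since $X_T\le0$ exactly when $T=\sigma_0$, the definition of $R$ shows that
\[
K_b\le\bar R\le G(X_T).
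\]
The left inequality is an equality if $\tau<\sigma$. The right one is an equality if $\sigma<\tau$ or $T=\sigma_0$.

First take $\sigma=\sigma_{A^*}$, so that $T\le T_{A^*}^-$. We have $J=G$ on $(-\infty,A^*]$, except possibly at zero. If $\nu>0$, then $W(0)=0$ and so $J(0)=G(0)$. If $\nu=0$, then $X_\sigma\ne0$ a.s.\ by Lemma \ref{lem:comp}(2). In both cases $G(X_\sigma)=J(X_\sigma)$ a.s. Hence $\bar R\le J(X_T)$ a.s.\ on $\{\tau\ge\sigma\}$, while $\bar R=K_b\le J(X_T)$ on $\{\tau<\sigma\}$. Lemma \ref{lem:mart}(2) gives $\E^x[e^{-rT}\bar R]\le J(x)$.

Next take $\tau=\tau_{B^*}$, with $\sigma$ arbitrary. If $X_T\ge B^*$, then $\bar R\ge K_b=J(X_T)$. Otherwise $\sigma<\tau$ or $T=\sigma_0$, and then $\bar R=G(X_T)\ge J(X_T)$. Lemma \ref{lem:mart}(1) gives $\E^x[e^{-rT}\bar R]\ge J(x)$.

We have shown that, for all $\sigma,\tau\in\cS$,
\[
\bar v(x;\sigma_{A^*},\tau)\le J(x)-K_d\zeta(x)\le\bar v(x;\sigma,\tau_{B^*})\le v(x;\sigma,\tau_{B^*}).
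\]
The choice $(\sigma,\tau)=(\sigma_{A^*},\tau_{B^*})$ yields $\bar v(x;\sigma_{A^*},\tau_{B^*})=J(x)-K_d\zeta(x)$.

It remains to identify $\bar v(x;\sigma_{A^*},\tau)$. When $\sigma=\sigma_{A^*}$, the event $\{X_T=0\}$ implies $T=\sigma_{A^*}=\sigma_0$. If $A^*>0$ or $\nu=0$, this event is null by Lemma \ref{lem:comp}(2). Then $\bar v(x;\sigma_{A^*},\tau)=v(x;\sigma_{A^*},\tau)$, which proves Theorem \ref{thm:main}. If $A^*=0$, then $\bar v(x;\sigma_0,\tau)=v(x;\sigma_{0+},\tau)$ by \eqref{eq:0+}, because $K_d-K_s=\ta-\gamma_s$. This proves Theorem \ref{thm:zero}.
\end{proof}

\end{document}
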